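# A multigrid correction scheme with a gap-independent coarse mesh for the Steklov eigenvalue problem in inverse scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multigrid correction for the non-selfadjoint Steklov eigenvalue problem of inverse scattering on a Lipschitz polygon or polyhedron. The refractive index is only assumed to satisfy $\operatorname{Im}n\ge0$ and $k^2\|n\|_\infty\le K$. Our scheme corrects all Ritz values in a disc whose radius is a fixed multiple of $1+|\lambda|$. It converges at the optimal order as soon as the coarse mesh size satisfies $(1+|\lambda|)H\le c$. The constant $c$ depends on the domain, the mesh regularity and $K$, but not on the individual medium, on spectral gaps, or on the ascent or conditioning of $\lambda$. These affect only the error constants and the size required of the finest mesh. The range $|\lambda|\le c/H$ is sharp for our subspace estimate, up to the value of $c$. With sufficiently accurate linear solves, we also prove superapproximation of the fine-grid solution and optimal errors in $L^2(\Omega)$ and $H^{-1/2}(\partial\Omega)$.

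**Key words:** Steklov eigenvalue problem, multigrid correction, coarse mesh condition, defective eigenvalue, superapproximation.

## 1 Introduction

Steklov eigenvalues were proposed in [4] as data from which changes in a scattering medium can be detected. For an absorbing medium the eigenvalue problem is neither selfadjoint nor coercive. Its finite element approximation was analysed in [2, 13].

The two-grid method of Xu and Zhou [20] and the multilevel correction method of Lin and Xie [12] replace a large eigenvalue problem by source problems and small eigenvalue problems. Zhang, Bi and Yang [21] applied multilevel correction to the present problem. Their main theorem assumes ascent one, an approximate biorthogonality condition (A0), and a well-defined Neumann-to-Dirichlet map. With $\gamma$ the regularity exponent, it gives errors $O(h^\gamma)$ in $H^1(\Omega)$ and $O(h^{2\gamma})$ for the eigenvalue, but only $O(H^\gamma h^\gamma)$ in $L^2(\Omega)$ and $H^{-1/2}(\partial\Omega)$. Later, Xie, Xu and Yue [19] gave a full multigrid method, and Xie and Bi [18] a scheme based on shifted inverse iteration. For coercive nonsymmetric problems, Xie and Zhang [17] allow any ascent. To our knowledge, all these analyses fix the eigenvalue first and then require $H$ to be below a threshold that depends on its separation and conditioning.

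More is known for selfadjoint problems. Han and Xie [9] proved superapproximation for a simple eigenvalue. Dang, Wang, Xie and Zhou [5] obtained a contraction factor of second order in the coarse approximation error, in terms of the distance from the target to the first discarded Ritz value. Their proof uses an orthogonal eigenvector expansion, which is not available here.

In this paper we correct the invariant subspace belonging to all Ritz values in a disc $|z|\le R$. Suppose that $\operatorname{Im}n\ge0$, $k^2\|n\|_\infty\le K$ and

$$C_*(1+|\lambda|)\le\min\{R,1/H\}.$$

We prove the following.

1. With a fixed error reduction in each linear solve, the corrected spaces approximate the generalized eigenspace of $\lambda$ at the optimal order. The constants are uniform in $\lambda$ and $n$ (Theorem 4.1).
2. Once the *finest* mesh resolves $\lambda$, the computed eigenpairs have the same error orders as the direct method, for any ascent and without (A0) (Theorem 4.2). Interior Neumann and Dirichlet eigenvalues need not be excluded.
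3. If the solves reduce the error by a factor $h^\gamma$, the weak-norm errors improve from $O(H^\gamma h^\gamma)$ to $O(h^{2\gamma})$. The means of the computed and the directly discretized eigenvalues then differ by $O(h^{4\gamma})$ (Theorem 4.2).

The price is $O(R^{d-1})$ source problems per level in dimension $d$. If only the Ritz values near $\lambda$ are kept, as in [21], statements 2 and 3 still hold for $H$ below a $\lambda$-dependent threshold (Theorem 4.3).

The main new tool is Lemma 2.4. It shows that, for a suitable impedance parameter, the boundary solution operators of the continuous problem and of all augmented spaces are uniformly close to diagonal in every Schur basis.

We write $x\lesssim y$ for $x\le Cy$. Unless stated otherwise, constants depend only on $\Omega$, $K$, the shape regularity of the meshes, and the numbers $\xi,\gamma$ fixed below. Their dependence on $K$ is not made explicit.

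## 2 Preliminary

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron with boundary $\Gamma$. The eigenvalue problem is

$$\Delta u+k^2nu=0\ \text{ in }\Omega,\qquad \partial_\nu u+\lambda u=0\ \text{ on }\Gamma,\tag{2.1}$$

where $k>0$ and

$$n\in L^\infty(\Omega),\qquad \operatorname{Im}n\ge0,\qquad k^2\|n\|_\infty\le K.\tag{2.2}$$

Let $V=H^1(\Omega)$, with inner product $\tilde a$ and norm $\|\cdot\|_1$. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $b(\cdot,\cdot)$, with norms $\|\cdot\|_0$ and $\|\cdot\|_b$. Distances in $V$ and $L^2(\Gamma)$ are written $\operatorname{dist}$ and $\operatorname{dist}_b$. Set

$$\|v\|_-=\|v\|_0+\|v\|_{-1/2,\Gamma},\qquad m=1+k^2n,\qquad \omega=k(\operatorname{Im}n)^{1/2},$$

$$a(u,v)=\tilde a(u,v)-(mu,v),\qquad a_z=a+zb.$$

Let $V_H=V_1\subset V_2\subset\cdots\subset V_L$ be the conforming linear element spaces on nested shape-regular meshes. The mesh sizes satisfy $h_1=H$ and $h_{l+1}\le h_l\le\xi h_{l+1}$ for a fixed $\xi\ge1$.

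We call $W$ *admissible* if $W=V$, or if $W$ is a finite-dimensional subspace of $V$ that contains $V_H$ and is closed under complex conjugation. We write $P_W$ for the $\tilde a$-orthogonal projection onto $W$, and $P_l=P_{V_l}$. The eigenvalue problem on $W$ asks for $\lambda\in\mathbb C$ and $0\ne u\in W$ with

$$a(u,v)=-\lambda b(u,v),\qquad\forall v\in W.\tag{2.3}$$

For $W=V$ this is the weak form of (2.1), and we then omit the subscript $W$. The bilinear form $a_z(u,\bar v)$ is symmetric. Hence the dual eigenfunctions are the conjugates of the primal ones, and every estimate below also holds for the dual problem.

Define $S(g,f)\in V$ by $\tilde a(S(g,f),v)=(g,v)+b(f,v)$ for all $v\in V$. We use the following known facts.

**Lemma 2.1.**

(a) $\|S(g,f)\|_{H^{3/2}(\Omega)}\lesssim\|g\|_0+\|f\|_b$.

(b) If $y\in V$ is $\tilde a$-orthogonal to $H_0^1(\Omega)$, then $\|y\|_0\lesssim\|y\|_b$.

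(c) The $j$th singular values of the embedding $V\to L^2(\Omega)$ and of the trace $V\to L^2(\Gamma)$ are $O(j^{-1/d})$ and $O(j^{-1/(2d-2)})$, respectively.

**Proof.** For (a) see [7, 10]. Part (b) is the dual form of Nečas' theorem on $L^2$ normal derivatives; see [14, Chapter 4]. Part (c) follows by approximating $v\in H^1(\Omega)$, or its trace in $H^{1/2}(\Gamma)$, by piecewise constants on $O(j)$ cells. □

Fix $\gamma\in[\frac12,1]$ such that $\|S(g,f)\|_{H^{1+\gamma}(\Omega)}\lesssim\|g\|_0+\|f\|_{1/2,\Gamma}$. The value $\frac12$ is always allowed. On a polygon one may take $\gamma=1$ in the convex case, and otherwise any $\gamma\in[\frac12,\pi/\vartheta)$, where $\vartheta$ is the largest angle [6]. Interpolation and duality give

$$\operatorname{dist}(S(g,f),V_l)\lesssim h_l^{1/2}(\|g\|_0+\|f\|_b),\qquad \|S(g,f)\|_1\lesssim\|g\|_0+\|f\|_{-1/2,\Gamma},\tag{2.4}$$

$$\|x\|_0+\|x\|_b\lesssim h_l^{1/2}\|x\|_1,\qquad\|x\|_-\lesssim h_l^\gamma\|x\|_1\qquad\text{if }P_lx=0.\tag{2.5}$$

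We work with the impedance problem, which is solvable for every medium.

**Lemma 2.2.** There is $H_0\in(0,1]$ with the following property. Let $H\le H_0$, let $W$ be admissible and let $\tau\ge1$. For $f\in L^2(\Gamma)$ and a bounded antilinear functional $\ell$ on $V$, the problem

$$a_{-i\tau}(u,v)=\ell(v)+b(f,v),\qquad\forall v\in W,\tag{2.6}$$

has a unique solution $u\in W$, and

$$\|u\|_1+\tau\|u\|_b\lesssim\tau\|\ell\|+\|f\|_b.\tag{2.7}$$

**Proof.** Since $a_z-\tilde a$ is compact, it suffices to prove (2.7).

Suppose it fails for $\tau=1$. Then there are coefficients $m_j$ allowed by (2.2), admissible spaces $W_j$ with $H_j\to0$, and $u_j\in W_j$ with $\|u_j\|_1=1$, such that the functionals $a_{-i}(u_j,\cdot)$ on $W_j$ tend to zero in norm. Along a subsequence, $m_j\to m$ weakly-$*$ in $L^\infty$, and $u_j\to u$ weakly in $V$ and strongly in $L^2(\Omega)$ and $L^2(\Gamma)$.

Testing with $P_{W_j}v\to v$ gives $a_{-i}(u,v)=0$ for all $v\in V$, with the limit coefficient. The imaginary part for $v=u$ shows that $u|_\Gamma=0$. The zero extension of $u$ therefore solves a Helmholtz equation with bounded coefficient in $\mathbb R^d$, and it vanishes by unique continuation. Testing with $u_j$ now gives $\|u_j\|_1\to0$, a contradiction.

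Next let $\tau\ge1$ and $\ell=0$. Taking $v=u$ gives

$$\tau\|u\|_b^2+\|\omega u\|_0^2=-\operatorname{Im}b(f,u),\tag{2.8}$$

so $\tau\|u\|_b\le\|f\|_b$. Since $a_{-i}(u,v)=b(f+i(\tau-1)u,v)$, the case $\tau=1$ yields $\|u\|_1\lesssim\|f\|_b$.

For general $\ell$, let $u_1\in W$ solve $a_{-i}(u_1,\cdot)=\ell$ on $W$. Then $u-u_1$ solves (2.6) with data $0$ and $f+i(\tau-1)u_1$. □

From now on $H\le H_0$. If $z$ is not an eigenvalue on $W$, define $A_W(z):L^2(\Gamma)\to W$ by $a_z(A_W(z)f,v)=b(f,v)$ for all $v\in W$. Let $T_W(z)f$ be the trace of $A_W(z)f$. When $\tau$ is fixed we write $G_W=A_W(-i\tau)$.

A finite-dimensional space $M\subset W$ is called *invariant* if there is a linear map $\Lambda_W:M\to M$ with

$$a(u,v)=-b(\Lambda_Wu,v),\qquad\forall u\in M,\ v\in W.\tag{2.9}$$

Equivalently, $u=-G_W(\Lambda_W+i\tau)u$ on $M$. In particular $\|\cdot\|_b$ is a norm on $M$, and $A_W(z)=(z-\Lambda_W)^{-1}$ there.

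The nonzero eigenvalues of $T_W(-i\tau)$ are the numbers $-1/(\lambda+i\tau)$, with $\lambda$ as in (2.3). Its root subspaces are the traces of the generalized eigenspaces of (2.3). Taking $v=u$ in (2.3) shows that $\operatorname{Im}\lambda\ge0$.

Let $M_W[r]$ be the sum of the generalized eigenspaces with $|\lambda|\le r$. The operator $T_W(-i\tau)$ is a product of the trace, the solution operator of (2.6), and the adjoint of the trace. Lemma 2.1(c), followed by Weyl's inequality between eigenvalues and singular values with $\tau=1$, therefore gives

$$s_j(T_W(-i\tau))\lesssim\tau j^{-1/(d-1)},\qquad \dim M_W[r]\lesssim r^{d-1}\quad(r\ge1).\tag{2.10}$$

The next lemma concerns matrices. Its first step is a case of Matsaev's inequality [8]; see also Kahan [11] for nearly Hermitian matrices. We write $\|\cdot\|_{S_8}$ for the Schatten norm of order 8.

**Lemma 2.3.** If $F$ is upper triangular and $\|I-F^*F\|_{S_8}\le10^{-3}$, then the strictly upper triangular part of $F$ has operator norm at most $1/14$.

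**Proof.** All norms in this proof are $S_8$ norms. Let $N=A+iB$ be strictly upper triangular, with $A,B$ Hermitian. Expanding $\operatorname{tr}N^8=0$ and using Hölder's inequality gives $2\|B\|^8\le(\|A\|+\|B\|)^8$. Hence $\|B\|\le12\|A\|$ and $\|N\|\le\frac{13}2\|N+N^*\|$.

Taking the diagonal does not increase the norm. So every upper triangular $X$ with real diagonal satisfies $\|X\|\le14\|X+X^*\|$.

Put $D=I-F^*F$. For $0\le s\le1$, let $I-sD=(I+X_s)^*(I+X_s)$ be the Cholesky factorization. Then $X_s$ is continuous in $s$, $X_0=0$, and

$$\|X_s\|\le14\,(10^{-3}+\|X_s\|^2).$$

This excludes $\|X_s\|=1/28$, so $\|X_1\|<1/28$. Finally, $F=\Phi(I+X_1)$ with $\Phi$ diagonal and unitary. □

**Lemma 2.4.** There is $C_0$ with the following property. For every $r\ge1$ there is $\tau\in[4r,C_0r]$, which may depend on $k^2n$ but not on $W$, such that

$$\|(\Lambda+i\tau)u\|_b\le\tfrac32\tau\|u\|_b,\qquad\forall u\in M[r].\tag{2.11}$$

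Moreover, if $W=V$, or if $W$ is admissible and $\tau H\le1$, then

$$\operatorname{dist}_b(G_Wf,M_W[3\tau])\le\frac1{2\tau}\operatorname{dist}_b(f,M_W[3\tau]),\qquad\forall f\in L^2(\Gamma).\tag{2.12}$$

**Proof.** *Step 1: choice of $\tau$.* Define $B$ on $H^1_0(\Omega)$ by $\tilde a(Bx,v)=a(x,v)$ for all $v\in H_0^1(\Omega)$. Then $\|x-Bx\|_1\le(1+K)\|x\|_0$. By Lemma 2.1(c), $\|Bx\|_1\ge\frac12\|x\|_1$ on a subspace of codimension at most $j_0=j_0(\Omega,K)$. Hence the spectral subspace of $|B|=(B^*B)^{1/2}$ for $[0,\frac12)$ has dimension at most $j_0$.

Let $t\in(0,1)$ be a constant to be fixed below. For the $j_0+1$ values $\tau=4rt^{-2j-1}$, $0\le j\le j_0$, the intervals $(t/\tau,1/(t\tau))$ are disjoint subsets of $(0,\frac12)$. Choose a value whose interval contains no spectrum of $|B|$, and put $C_0=4t^{-2j_0-1}$.

*Step 2: the impedance-to-impedance map is nearly unitary.* Write $T=T_W(-i\tau)$, $F=I+2i\tau T$ and $Y=\omega G_W:L^2(\Gamma)\to L^2(\Omega)$. By (2.8),

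$$D:=I-F^*F=4\tau Y^*Y.$$

Let $\|f\|_b=1$, $u=G_Wf$ and $f'=f+i(\tau-1)u$. Then $\|f'\|_b\le2$ and $u=A_W(-i)f'$. Put $\hat u=A(-i)f'$, so that $\|\hat u\|_1\lesssim1$ and $\hat u=S(m\hat u,f'+i\hat u)$.

By (2.4) and (2.5), $e=\hat u-P_W\hat u$ satisfies $\|e\|_0+\|e\|_b\lesssim H$. Also

$$a_{-i}(u-P_W\hat u,v)=-(me,v)-ib(e,v),\qquad\forall v\in W.$$

Lemma 2.2 gives $\|u-P_W\hat u\|_1\lesssim H$. Since either $\tau H\le1$ or $u=\hat u$, we conclude that

$$\|u-\hat u\|_0+\|\hat u\|_b\lesssim\tau^{-1}.$$

Split $\hat u=x+y$ with $x\in H_0^1(\Omega)$ and $y$ orthogonal to $H_0^1(\Omega)$. Lemma 2.1(b) gives $\|y\|_0\lesssim\tau^{-1}$, and $a(x,v)=(my,v)$ for $v\in H^1_0(\Omega)$. Therefore

$$\|x\|_1\lesssim1,\qquad\|Bx\|_1\lesssim\tau^{-1},\qquad\|Yf\|_0\lesssim\tau^{-1}+\|\omega x\|_0.\tag{2.13}$$

Let $x_1,x_2$ be the spectral components of $x$ for $|B|\le t/\tau$ and $|B|\ge1/(t\tau)$. Then $x=x_1+x_2$, and

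$$\|x_1\|_1\lesssim1,\quad\|Bx_1\|_1\lesssim t/\tau,\qquad\|x_2\|_1\lesssim t,\quad\|Bx_2\|_1\lesssim1/\tau.$$

In both cases $\|\omega x_j\|_0^2=|\operatorname{Im}a(x_j,x_j)|\le\|Bx_j\|_1\|x_j\|_1\lesssim t/\tau$. Since $\tau\ge1/t$, we obtain $\|D\|\lesssim t$.

The map $f\mapsto x$ is linear. For $f$ in a subspace of codimension at most $j_0$, the function $x$ has no spectral component in $[0,\frac12)$, and then $\|x\|_1\le2\|Bx\|_1$. So (2.13) gives $s_j(Y)\lesssim\tau^{-1}$ for $j>j_0$. By (2.7) and Lemma 2.1(c), also $s_j(Y)\lesssim j^{-1/d}$. Combining the two bounds,

$$s_j(D)=4\tau s_j(Y)^2\lesssim\tau^{-1/2}j^{-1/(2d)}\qquad(j>j_0).$$

As $d\le3$, it follows that $\|D\|_{S_8}\lesssim t+\tau^{-1/2}\lesssim t^{1/2}$. Fix $t$ so that $\|D\|_{S_8}<10^{-3}$.

*Step 3: Schur bases.* Restrict $T$ to a finite-dimensional invariant subspace. The defect $I-F^*F$ of the restriction is a compression of $D$. By Lemma 2.3, in every Schur basis $\tau T$ differs from its diagonal by at most $1/28$ in norm.

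On the trace of $M[r]$, with $W=V$, the diagonal entries have modulus $\tau/|\lambda+i\tau|\ge\frac45$. Since $\frac45-\frac1{28}>\frac23$, this proves (2.11).

Choose $\mu_0\in[\frac13,\frac25]$ which is not the modulus of an eigenvalue of $\tau T$. Let $X$ be the sum of the root subspaces of $\tau T$ for the eigenvalues of modulus greater than $\mu_0$. Since $|\lambda|\le|\lambda+i\tau|$, the space $X$ lies in the trace of $M_W[3\tau]$.

If $T$ has finite rank, take a Schur basis of $\operatorname{ran}T+\operatorname{span}\{f\}$ whose first vectors span $X$. The lower right block of $\tau T$ has norm at most $\frac25+\frac1{28}<\frac12$. Hence

$$\operatorname{dist}_b(\tau Tf,X)\le\tfrac12\|f\|_b.\tag{2.14}$$

If $W=V$, then $T\in S_8$ by (2.10), so $T$ is an $S_8$-limit of finite-rank operators. Their defects eventually have $S_8$ norm below $10^{-3}$, so they satisfy (2.14) with their own spaces $X$. Their Riesz projections for the exterior of the circle of radius $\mu_0$ converge in norm, and (2.14) passes to the limit.

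Finally, $M_W[3\tau]$ is invariant under $G_W$. Applying (2.14) to $f-f_0$, with $f_0\in M_W[3\tau]$ arbitrary, gives (2.12). □

For an invariant subspace $M$ define

$$\delta(M,W)=\sup_{u\in M,\ \|u\|_b\le1}\|u-P_Wu\|_1,\qquad \delta_-(M,W)=\sup_{u\in M,\ \|u\|_b\le1}\|u-P_Wu\|_-.$$

Every $u\in M[r]$ satisfies $u=S(mu,-\Lambda u)$. So (2.11), (2.7) and (2.4) give

$$\|\Lambda u\|_b+\|u\|_1\lesssim r\|u\|_b\quad(u\in M[r]),\qquad\delta(M[r],V_l)\lesssim rh_l^{1/2}.\tag{2.15}$$

We next prove that the Galerkin method is stable on any admissible space that approximates the low modes well. The proof combines Schatz's argument [16] with a splitting in the spirit of Melenk and Sauter [15].

**Lemma 2.5.** There is $c_1>0$ with the following property. Let $r\ge1$, let $W$ be finite-dimensional and admissible, and put $\varepsilon=\delta(M[3C_0r],W)$. Let $z$ with $|z|\le r$ not be an eigenvalue of (2.1), and put $\kappa_z=\|T(z)\|$. If $rH+\varepsilon^2\kappa_z\le c_1$, then $z$ is not an eigenvalue on $W$, and

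$$\|T(z)-T_W(z)\|\lesssim H+\varepsilon^2\kappa_z^2.\tag{2.16}$$

Moreover, the Galerkin method for $a_z$ on $W$ is stable and quasi-optimal in $V$, with constants that depend additionally only on $r$ and an upper bound for $\kappa_z$.

**Proof.** Take $\tau$ from Lemma 2.4 and put $Q=I-P_W$. We first show that if $a_z(u,v)=(g,v)+b(f,v)$ for all $v\in V$, then

$$\|Qu\|_1\lesssim H^{1/2}\beta+\varepsilon\|u\|_b,\qquad\beta=r\|g\|_0+\|f\|_b.\tag{2.17}$$

Let $\zeta=z+i\tau$, so that $|\zeta|\le\frac54\tau$. Then $u=u_0-\zeta Gu$, where $u_0$ solves (2.6) in $V$ with the same data. Thus $\|u_0\|_1+\tau\|u_0\|_b\lesssim\beta$. By (2.12),

$$\operatorname{dist}_b(u,M[3\tau])\le\|u_0\|_b+\tfrac58\operatorname{dist}_b(u,M[3\tau]).$$

Let $u_M\in M[3\tau]$ be the best approximation to $u$ in $L^2(\Gamma)$, and let $f_1=(u-u_M)|_\Gamma$. Then $\|u_M\|_b\le\|u\|_b$ and $\|f_1\|_b\lesssim\beta/\tau$.

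Write $u=-\zeta Gu_M+u_2$ with $u_2=u_0-\zeta Gf_1$. The first term lies in $M[3\tau]$ and has boundary norm at most $\frac54\|u\|_b$. The second satisfies $\|u_2\|_1+\tau\|u_2\|_b\lesssim\beta$ and

$$u_2=S(g+mu_2,\ f-\zeta f_1+i\tau u_2).$$

So (2.17) follows from (2.4). In particular,

$$\|QA(z)f\|_1\lesssim(H^{1/2}+\varepsilon\kappa_z)\|f\|_b.\tag{2.18}$$

Define $\mathcal R$ on $V$ by $a_z(\mathcal Rx,v)=\tilde a(x,v)$. If $u_1$ solves the same problem with $-i$ in place of $z$, then $\mathcal Rx=u_1-(z+i)A(z)u_1$. Lemma 2.2 gives $\|A(z)f\|_1\lesssim(1+r\kappa_z)\|f\|_b$, and hence $\|\mathcal R\|\lesssim r^2(1+\kappa_z)$.

Let $x\in W^\perp$. By symmetry, $\int_\Gamma f\,\mathcal Rx=\tilde a(x,\overline{A(z)f})$. Since $Q$ commutes with conjugation, (2.18) gives

$$\|\mathcal Rx\|_b\lesssim(H^{1/2}+\varepsilon\kappa_z)\|x\|_1.\tag{2.19}$$

The function $u=\mathcal Rx-x$ satisfies $a_z(u,v)=(mx,v)-zb(x,v)$. We apply (2.17), (2.5) and (2.19), and use $\varepsilon\lesssim rH^{1/2}$ from (2.15). This yields

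$$\|Q\mathcal Rx-x\|_1\lesssim(rH+\varepsilon^2\kappa_z)\|x\|_1.$$

For small $c_1$, the operator $Q\mathcal R$ therefore has an inverse on $W^\perp$ of norm at most 2.

Given $\phi\in V$, choose $x\in W^\perp$ with $Q\mathcal Rx=Q\phi$, and put $\phi_W=\phi-\mathcal Rx$. Then $\phi_W\in W$, and $a_z(\phi-\phi_W,v)=0$ for $v\in W$. Thus the Galerkin problem is solvable for all data, hence uniquely, and

$$\|\phi-\phi_W\|_1\le2\|\mathcal R\|\,\|Q\phi\|_1.$$

This gives quasi-optimality and stability. For $\phi=A(z)f$, estimates (2.18) and (2.19) give (2.16). □

Now let $\lambda$ be an eigenvalue of (2.1) with $1+|\lambda|\le r$. Denote its algebraic multiplicity by $q$, its ascent by $\alpha$ and its generalized eigenspace by $M(\lambda)$. Let $\mathcal C$ be a circle centred at $\lambda$, of radius at most 1, with no other eigenvalue on or inside it. The number

$$\kappa=1+\max_{z\in\mathcal C}\|T(z)\|$$

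measures the separation and conditioning of $\lambda$. We write $\lesssim_\kappa$ when a constant may also depend on $r$ and $\kappa$.

Let $M_W^{\mathcal C}$ be the sum of the generalized eigenspaces on $W$ for the eigenvalues inside $\mathcal C$. Suppose that none lies on $\mathcal C$. We have $A_W(z)=G_W(I+(z+i\tau)T_W(-i\tau))^{-1}$, so the holomorphic functional calculus gives

$$E_W:=\frac1{2\pi i}\oint_{\mathcal C}A_W(z)\,dz,\qquad\Lambda_WE_W=\frac1{2\pi i}\oint_{\mathcal C}zA_W(z)\,dz.\tag{2.20}$$

Here $E_W$ maps onto $M_W^{\mathcal C}$, and its trace is the corresponding Riesz projection in $L^2(\Gamma)$.

The next lemma is the contour argument of spectral approximation theory [1], with Lemma 2.5 in place of the usual requirement $H\to0$.

**Lemma 2.6.** There is $c_2\in(0,c_1]$ such that the following holds for every finite-dimensional admissible $W$ with

$$rH+\kappa^2\delta(M[3C_0r],W)^2\le c_2.\tag{2.21}$$

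(a) No eigenvalue on $W$ lies on $\mathcal C$, and $\dim M_W^{\mathcal C}=q$.

(b) For $u\in M(\lambda)$,

$$\|E_Wu-P_Wu\|_1+\|\Lambda_WE_Wu-P_W\Lambda u\|_1\lesssim_\kappa\delta_-(M(\lambda),W)\|u\|_b.$$

(c) Let $Z\supset W$ be admissible, and suppose that $s=\delta(M_Z^{\mathcal C},W)$ is small enough in terms of $r$ and $\kappa$. Then $J=E_W|_{M_Z^{\mathcal C}}$ is an isomorphism onto $M_W^{\mathcal C}$, and for $u\in M_Z^{\mathcal C}$,

$$\|u-Ju\|_1\lesssim_\kappa s\|u\|_b,\qquad\|(J^{-1}\Lambda_WJ-\Lambda_Z)u\|_b\lesssim_\kappa s^2\|u\|_b.$$

**Proof.** (a) Lemma 2.5 applies at every point of $\mathcal C$. For small $c_2$, (2.16) shows that the two Riesz projections differ by less than 1 in norm. So their ranks agree.

(b) Let $z\in\mathcal C$ and $e=(I-P_W)A(z)u$. Since $A(z)u\in M(\lambda)$, we have $\|e\|_-\le\kappa\,\delta_-(M(\lambda),W)\|u\|_b$. Moreover,

$$a_z(A_W(z)u-P_WA(z)u,v)=-(me,v)+zb(e,v),\qquad\forall v\in W.$$

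Apply stability on $W$ and integrate as in (2.20).

(c) If $Z\ne V$, then $Z$ also satisfies (2.21). For $z\in\mathcal C$ and $u\in M_Z^{\mathcal C}$, put $e_z(u)=A_Z(z)u-A_W(z)u$. This is the Galerkin error of $A_Z(z)u\in M_Z^{\mathcal C}$, so $\|e_z(u)\|_1\lesssim_\kappa s\|u\|_b$. Integration gives the first estimate. For small $s$, part (a) then shows that $J$ is bijective, and $\hat\Lambda=J^{-1}\Lambda_WJ$ is bounded by (2.20).

Write $\langle f,g\rangle=\int_\Gamma fg$. Symmetry and Galerkin orthogonality give $\langle e_z(u),u'\rangle=a_z(e_z(u),\overline{e_z(u')})$ for $u,u'\in M_Z^{\mathcal C}$. Integrating against $1$ and $z$, we get

$$|\langle u-Ju,u'\rangle|+|\langle\Lambda_Zu-\Lambda_WJu,u'\rangle|\lesssim_\kappa s^2\|u\|_b\|u'\|_b.$$

The same bound holds for $\langle x,u'\rangle$, where

$$x=(\Lambda_Z-\hat\Lambda)u=(\Lambda_Zu-\Lambda_WJu)-(I-J)\hat\Lambda u.$$

Finally, $E_Z$ is bounded and symmetric for $\langle\cdot,\cdot\rangle$, so $\|x\|_b^2=\langle E_Zx,\bar x\rangle=\langle x,E_Z\bar x\rangle$. Take $u'=E_Z\bar x$. □

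## 3 One correction step

The source problems below are those of [21], written for an invariant subspace. A basis of this subspace and the matrix of $\Lambda_W$ can be read from an ordered generalized Schur form, so no Jordan chains are needed.

Fix a radius $R\ge1$. The input is an admissible space $W\subset V_l$ and a basis $\{w_j\}$ of $U=M_W[R]$.

**Algorithm 3.1.** (One Correction Step)

**Step 1.** For each $j$, consider the problem of finding $\tilde w_j\in V_{l+1}$ with

$$\tilde a(\tilde w_j,v)=(mw_j,v)-b(\Lambda_Ww_j,v),\qquad\forall v\in V_{l+1}.\tag{3.1}$$

Apply a linear iteration started at $w_j$, obtaining $\hat w_j=\tilde w_j+\Theta_l(w_j-\tilde w_j)$. The error operator $\Theta_l$ on $V_{l+1}$ has norm at most $\theta_l\le1$ in $\|\cdot\|_1$. Exact solution corresponds to $\theta_l=0$.

**Step 2.** Set $W'=V_H+\operatorname{span}_j\{\hat w_j,\overline{\hat w_j}\}$. Solve (2.3) on $W'$ and keep $U'=M_{W'}[R]$.

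We write $(W',U')=Correction(V_H,W,U,V_{l+1})$.

**Theorem 3.1.** There is $C_1$ with the following property. Let $r\ge1$, $C_0rH\le1$ and $R\ge3C_0r$, and let $M\subset M[r]$ be invariant. Put $\varepsilon=\delta(M,W)$ and

$$\sigma=\sup\|(P_l-P_W)u\|_1,\qquad\sigma'=\sup\|(P_{l+1}-P_{W'})u\|_1,$$

with suprema over $u\in M$, $\|u\|_b\le1$. Then

$$\sigma'\le(\theta_l+C_1rH)\,\varepsilon,\tag{3.2}$$

$$\sigma'\le\theta_l\varepsilon+C_1rH\sigma+C_1r^{3/2}h_l^\gamma\,\delta(M,V_l).\tag{3.3}$$

**Proof.** Take $\tau$ from Lemma 2.4. Put $N=-(\Lambda+i\tau)$ on $M$, and $U_0=M_W[3\tau]\subset U$. Let $Z$ be either $V$ or $V_l$, and split

$$Q=I-P_W=Q'+Q'',\qquad Q'=I-P_Z,\quad Q''=P_Z-P_W.$$

Throughout, $u\in M$ and $\|u\|_b\le1$. Set

$$s=\sup_u\|Q''u\|_1,\qquad\nu=\delta_-(M,Z),\qquad\beta=H^{1/2}s+\tau\nu.$$

Since $Q''u$ is orthogonal to $V_H$, (2.5) gives $\|Q''u\|_0+\|Q''u\|_b\lesssim H^{1/2}s$.

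*Step 1: $P_Wu$ is close to the retained space.* By (2.9), the function $y=P_Wu-G_WP_WNu$ satisfies

$$a_{-i\tau}(y,v)=(mQu,v)-b(Q\Lambda u,v),\qquad\forall v\in W.$$

Apply (2.7) with $\ell(v)=(mQu,v)-b(Q'\Lambda u,v)$ and $f=-Q''\Lambda u$. Since $\Lambda u\in M$ and $\|\Lambda u\|_b\lesssim\tau$, we obtain

$$\|y\|_1+\tau\|y\|_b\lesssim\tau\beta.\tag{3.4}$$

Let $\eta=\sup_u\operatorname{dist}_b(P_Wu,U_0)$. By (2.12), (2.11) and (3.4),

$$\eta\le\frac1{2\tau}\cdot\frac{3\tau}2\,\eta+C\beta.$$

Hence $\eta\lesssim\beta$.

*Step 2: a comparison function.* Choose $f\in U_0$ with $\|P_WNu-f\|_b\lesssim\tau\beta$, and put $w=G_Wf\in U_0$. Then $\Lambda_Ww=-f-i\tau w$, and therefore

$$P_Wu-w=y+G_W(P_WNu-f),$$

$$P_W\Lambda u-\Lambda_Ww=-(P_WNu-f)-i\tau(P_Wu-w).$$

By (2.7) and (3.4),

$$\|P_Wu-w\|_1+\tau\|P_Wu-w\|_b+\|P_W\Lambda u-\Lambda_Ww\|_b\lesssim\tau\beta.\tag{3.5}$$

Let $\psi=S(mw,-\Lambda_Ww)$. Since $u=S(mu,-\Lambda u)$, we have

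$$u-\psi=S(mQ'u,-Q'\Lambda u)+S(g,f_1),$$

where $g=m(Q''u+P_Wu-w)$ and $f_1=-(Q''\Lambda u+P_W\Lambda u-\Lambda_Ww)$. By (3.5), $\|g\|_0+\|f_1\|_b\lesssim\tau\beta$. Now (2.4) and $\tau H\le1$ yield

$$\chi:=\operatorname{dist}(u-\psi,V_H)\lesssim\tau\nu+H^{1/2}\tau\beta\lesssim rHs+r^{3/2}\nu.\tag{3.6}$$

As in [5], the approximation property of $V_H$ has been used twice.

*Step 3: the corrected function.* By (2.9), $w=P_W\psi$. The exact solution of (3.1) for $w$ is $\tilde w=P_{l+1}\psi$. Thus

$$\|w-\tilde w\|_1\le\|Q\psi\|_1\le\varepsilon+\chi.$$

By linearity, $\hat w=\tilde w+\Theta_l(w-\tilde w)$ belongs to $W'$. Since $P_{l+1}$ is a contraction that fixes $V_H$,

$$\operatorname{dist}(P_{l+1}u,W')\le\operatorname{dist}(P_{l+1}(u-\psi),V_H)+\theta_l(\varepsilon+\chi)\le\theta_l\varepsilon+2\chi.\tag{3.7}$$

For $Z=V$ we have $s=\varepsilon$ and $\nu=0$, which gives (3.2). For $Z=V_l$ we have $s=\sigma$, and $\nu\lesssim h_l^\gamma\delta(M,V_l)$ by (2.5). This gives (3.3). □

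## 4 Multigrid correction scheme for the Steklov eigenvalue problem

We now apply the correction once on each level.

**Algorithm 4.1.** (Multigrid Correction Scheme)

**Step 1.** Choose $R$ and the spaces $V_H=V_1\subset\cdots\subset V_L$.

**Step 2.** Solve (2.3) on $W_1=V_H$ and keep $U_1=M_{W_1}[R]$.

**Step 3.** For $l=1,\dots,L-1$, compute $(W_{l+1},U_{l+1})=Correction(V_H,W_l,U_l,V_{l+1})$.

The output is $U_L$ together with its eigenvalues.

We measure the discretization error by

$$\bar\delta_L(M)=\max_{1\le l\le L}\xi^{\,l-L}\delta(M,V_l).$$

For invariant $M\subset M[r]$, (2.15) and the definition of $\gamma$ give

$$\bar\delta_L(M)\lesssim\min\{rh_L^{1/2},\ r^2h_L^\gamma\}.\tag{4.1}$$

Condition (3.1) of [21] is used there in the form $\delta(M,V_l)\lesssim\xi^{L-l}\delta(M,V_L)$. We do not assume it. When it holds, $\bar\delta_L(M)\lesssim\delta(M,V_L)$.

**Theorem 4.1.** There is $C_*$, depending only on $\Omega$, $K$, the shape regularity, $\xi$ and $\gamma$, with the following property. Assume (2.2), $r\ge1$ and

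$$C_*r\le\min\{R,1/H\},\qquad\theta_l\le\frac1{4\xi^2}\quad\text{for all }l.\tag{4.2}$$

Then the following hold for every $L\ge1$.

(a) Every invariant $M\subset M[r]$ satisfies

$$\delta(M,W_L)\le2\bar\delta_L(M).\tag{4.3}$$

(b) If also $\theta_l\le h_l^\gamma$ for all $l$, then for such $M$,

$$\|(P_L-P_{W_L})u\|_1\lesssim r^{3/2}h_L^\gamma\,\bar\delta_L(M)\|u\|_b,\qquad\forall u\in M.\tag{4.4}$$

(c) Every computed eigenvalue $z$ with $|z|\le r$ is an eigenvalue of (2.1) or satisfies

$$\|T(z)\|^{-1}\lesssim\bar\delta_L(M[3C_0r])^2.\tag{4.5}$$

Part (c) places the computed eigenvalues in a pseudospectrum that shrinks to the spectrum as $h_L\to0$. So there are no spurious limits in $|z|\le r$, although $H$ stays fixed.

**Proof.** Put $r'=3C_0r$ and $\rho=1/(2\xi^2)$. Choose $C_*$ so large that (4.2) implies

$$H\le H_0,\quad C_0r'H\le1,\quad R\ge3C_0r',\quad C_1r'H\le\rho/2,\quad rH\le c_2/2.$$

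Then Theorem 3.1 applies on every level to every invariant $M\subset M[r']$. Write $\delta_l=\delta(M,V_l)$ and $\varepsilon_l=\delta(M,W_l)$, and let $\sigma_l$ be the quantity $\sigma$ for $W=W_l$. We have $\sigma_1=0$ and $\varepsilon_l\le\delta_l+\sigma_l$.

By (3.2), $\varepsilon_{l+1}\le\delta_{l+1}+\rho\varepsilon_l$. Hence

$$\varepsilon_L\le\sum_{l=1}^L\rho^{L-l}\delta_l\le\bar\delta_L(M)\sum_{j\ge0}(\rho\xi)^j\le2\bar\delta_L(M).$$

This proves (a), even for $M\subset M[r']$.

If $\theta_l\le h_l^\gamma$, then (3.3) gives $\sigma_{l+1}\le\rho\sigma_l+Cr^{3/2}h_l^\gamma\delta_l$. Since $h_l^\gamma\delta_l\le\xi^{2(L-l)}h_L^\gamma\bar\delta_L(M)$ and $\rho\xi^2=\frac12$, summation proves (b).

For (c), let $z$ be an eigenvalue on $W_L$ but not on $V$. The smallness condition of Lemma 2.5 must then fail, so $\delta(M[r'],W_L)^2\|T(z)\|>c_1/2$. Apply (4.3) to $M[r']$. □

We turn to a single eigenvalue, with $q,\alpha,\mathcal C,\kappa$ as in Section 2.

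**Theorem 4.2.** Assume (2.2) and (4.2), and let $1+|\lambda|\le r$. There is $h_*>0$, depending on $r$ and $\kappa$ but not on $H$, $R$ or $L$, such that the following holds for $h=h_L\le h_*$. Write $\bar\delta=\bar\delta_L(M(\lambda))$.

(a) Exactly $q$ computed eigenvalues $\lambda_1^c,\dots,\lambda_q^c$, counted with multiplicity, lie inside $\mathcal C$. With $\hat\lambda^c$ their mean,

$$|\hat\lambda^c-\lambda|+\max_j|\lambda_j^c-\lambda|^\alpha\lesssim_\kappa\bar\delta^{\,2}.\tag{4.6}$$

For each $u^c\in M_{W_L}^{\mathcal C}$ with $\|u^c\|_b=1$ there is $u\in M(\lambda)$ with

$$\|u^c-u\|_1\lesssim_\kappa\bar\delta.\tag{4.7}$$

(b) Suppose also that $\theta_l\le h_l^\gamma$ for all $l$. Then $u$ in (4.7) can be chosen so that

$$\|u^c-u\|_0+\|u^c-u\|_{-1/2,\Gamma}\lesssim_\kappa h^\gamma\bar\delta.\tag{4.8}$$

Let $\hat\lambda_h$ be the mean of the $q$ eigenvalues on $V_L$ inside $\mathcal C$. There is $u_h\in M_{V_L}^{\mathcal C}$ with

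$$\|u^c-u_h\|_1\lesssim_\kappa h^\gamma\bar\delta,\qquad|\hat\lambda^c-\hat\lambda_h|\lesssim_\kappa(h^\gamma\bar\delta)^2.\tag{4.9}$$

**Proof.** By the preceding proof and (4.1), $\delta(M[3C_0r],W_L)\lesssim rh^{1/2}$ and $rH\le c_2/2$. For small $h_*$, both $W_L$ and $V_L$ therefore satisfy (2.21).

(a) Apply Lemma 2.6 with $W=W_L$ and $Z=V$, where $s\le2\bar\delta$. This gives the count, estimate (4.7), and $\|\hat\Lambda-\Lambda\|\lesssim_\kappa\bar\delta^{\,2}$ for $\hat\Lambda=J^{-1}\Lambda_{W_L}J$ on $M(\lambda)$. Taking the matrix trace bounds $|\hat\lambda^c-\lambda|$.

We have $(\Lambda-\lambda)^\alpha=0$ on $M(\lambda)$, and $\alpha\le q\lesssim r^{d-1}$. Hence $\|(\hat\Lambda-\lambda)^\alpha\|\lesssim_\kappa\bar\delta^{\,2}$, which completes (4.6).

(b) By Lemma 2.6 with $W=V_L$ and $Z=V$, the map $J_1=E_{V_L}$ is an isomorphism from $M(\lambda)$ onto $M_{V_L}^{\mathcal C}$. For small $h_*$ its inverse has norm at most 2 in $\|\cdot\|_b$. By Lemma 2.6(b) and (2.5),

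$$\|J_1u-P_Lu\|_1\lesssim_\kappa h^\gamma\bar\delta\,\|u\|_b.$$

Together with (4.4), this yields $\delta(M_{V_L}^{\mathcal C},W_L)\lesssim_\kappa h^\gamma\bar\delta$.

Now apply Lemma 2.6(c) with $W=W_L$ and $Z=V_L$, and call the resulting isomorphism $J_2$. With $u_h=J_2^{-1}u^c$ we obtain (4.9).

Finally, put $u=J_1^{-1}u_h$. Then $\|u^c-P_Lu\|_1\lesssim_\kappa h^\gamma\bar\delta$. Since $\|u-P_Lu\|_1\lesssim\bar\delta$ and $\|u-P_Lu\|_-\lesssim h^\gamma\bar\delta$, this $u$ satisfies both (4.7) and (4.8). □

The scheme of [21] keeps only the $q$ Ritz values near $\lambda$. It corresponds to exact solves and the choice $U_l=M_{W_l}^{\mathcal C}$, with the dual corrections obtained by conjugation. For this cheaper choice the same error estimates hold, but our condition on $H$ is no longer uniform.

**Theorem 4.3.** Assume (2.2) and $\theta_l\le1/(4\xi^2)$. Let $r=1+|\lambda|$, and keep $U_l=M_{W_l}^{\mathcal C}$ in Algorithm 4.1. There is $H_*>0$, depending on $r$ and $\kappa$, such that statements (a) and (b) of Theorem 4.2 hold for all $H\le H_*$ and all $L$.

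**Proof.** For small $H_*$, (2.15) shows that every finite-dimensional admissible space satisfies (2.21). In the proof of Theorem 3.1 take $M=M(\lambda)$, and replace Steps 1 and 2 by the choice $w=E_Wu$. By (2.4), Lemma 2.6(b) and (2.5),

$$\chi\le\|u-\psi\|_1\lesssim\|u-w\|_0+\|\Lambda u-\Lambda_Ww\|_{-1/2,\Gamma}\lesssim_\kappa\delta_-(M,W)\lesssim H^\gamma s+\nu.$$

Step 3 is unchanged. So (3.2) and (3.3) hold with $C_1rH$ replaced by $C'H^\gamma$ and $C_1r^{3/2}$ replaced by $C'$, where $C'$ depends on $r$ and $\kappa$. When $C'H^\gamma\le1/(4\xi^2)$, the recursions of Theorem 4.1 give (4.3) and (4.4) for $M(\lambda)$, the latter with $\lesssim_\kappa$. The proof of Theorem 4.2 then applies. □

For $\alpha=1$, every nonzero element of $M(\lambda)$ is an eigenfunction. Under the mesh condition of [21], Theorem 4.3 thus recovers [21, Theorem 4.1] without (A0). In the weak-norm estimates it replaces the coarse-mesh factor by $h^\gamma$.

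## 5 Computational work and sharpness

By (2.10), each correction requires $O(R^{d-1})$ solves with one real symmetric positive definite matrix. Under regular refinement the V-cycle for $\tilde a$ contracts uniformly [3], so a bounded number of cycles achieves the tolerance in (4.2).

Including the assembly of the Ritz matrices, Algorithm 4.1 then costs $O(R^{2(d-1)}\dim V_L)$ operations, apart from the coarse-level work. That work consists of the linear solves in $V_H$ and $L$ eigenvalue problems of order $\dim V_H+O(R^{d-1})$. The tolerance $\theta_l\le h_l^\gamma$ costs at most an additional logarithmic factor.

The condition $rH\le1/C_*$ in Theorem 4.1 cannot be relaxed by more than a constant factor.

**Proposition 5.1.** Let $k^2n$ be a fixed positive constant below the first Dirichlet eigenvalue of $-\Delta$. Let the coarse meshes be quasi-uniform, let $h_l\lesssim2^{-l}H$, and solve (3.1) exactly. There are $L$ and $C$ such that, for all small $H$ and every $R$, estimate (4.3) fails for $M=M[r]$ with some $r\le C/H$.

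**Proof.** Constants here may also depend on $k^2n$ and the mesh family, but not on $L$, $H$ or $R$. The traces of $V_H$ form a space of dimension $p\simeq H^{1-d}$. The problem is real, so each $U_l$ has a real basis and conjugation adds nothing in Step 2 of Algorithm 3.1. The trace is injective on $U_l$. By induction, the traces of $W_L$ form a space of dimension at most $j=Lp$.

For a large fixed $t>0$, the form $a_t$ is an inner product equivalent to $\tilde a$. Take $b$-orthonormal eigenfunctions $u_i$ with $a_t(u_i,v)=\mu_ib(u_i,v)$, where $\mu_i=t-\lambda_i$ is nondecreasing. Then $\mu_i\simeq i^{1/(d-1)}$. The lower bound follows from Lemma 2.1(c). The upper bound follows from the min-max principle, using $i$ disjointly supported bump functions centred on $\Gamma$.

For $u\in\operatorname{span}\{u_j,\dots,u_{2j}\}$, the value $a_t(u,v)$ depends only on the trace of $v$. This span has dimension $j+1$, so it contains some $u$ with $\|u\|_b=1$ that is $a_t$-orthogonal to $W_L$.

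Put $r=\mu_{2j}\simeq L^{1/(d-1)}/H$. For small $H$ we have $u\in M[r]$, and hence

$$\delta(M[r],W_L)^2\gtrsim a_t(u,u)\ge\mu_j\gtrsim r.$$

On the other hand, (4.1) gives $\bar\delta_L(M[r])^2\lesssim r^2h_L\lesssim rL2^{-L}$. For a sufficiently large fixed $L$, these two bounds contradict (4.3). □

We report no new computations. In Table 1 of [21], the corrected and the directly computed eigenvalues agree to within $2\times10^{-11}$, while the values on the two finest meshes differ by more than $10^{-6}$. This is consistent with (4.9), which applies to that scheme by Theorem 4.3.
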